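\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rmax}{\R_{\max}}
\newcommand{\Rmin}{\R_{\min}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\dint}[1]{\llbracket #1\rrbracket}
\newcommand{\NCP}{\Lambda_{\mathrm{NCP}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Switched max-plus linear-dual inequalities:\\
a short proof of the cycle time formulas for periodic schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
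Switched max-plus linear-dual inequalities describe processes whose time windows depend on a mode of operation.
For a system with $n$ events under a fixed periodic schedule of period $V$, Zorzenon, Komenda, and Raisch reduced the computation of the cycle times from a parametric precedence graph with $Vn$ nodes to one with $n$ nodes.
Their two proofs use regular languages and Kleene stars of block matrices, respectively.
In this paper, we give a short proof of the same theorem, with the same formulas, that uses neither.
Deleting one vector inequality at either end of the period yields two relaxed systems, which are mirror images of each other.
Eliminating the unknowns of either system produces half of the formulas, and the elementwise minimum of two relaxed solutions with the same end points solves the full system.
We also write out, in the general case, a proof of the authors' companion reduction for fixed intermittently periodic schedules.
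\end{abstract}

\section{Introduction}

A part immersed in an electroplating bath is spoiled if it is taken out too early, and also if it is taken out too late.
Two-sided timing requirements of this kind are found as well in cluster tools and industrial bakeries.
As long as all parts are treated alike, such plants can be modeled by P-time event graphs.
To cover plants that handle several products, Zorzenon, Komenda, and Raisch introduced \emph{switched max-plus linear-dual inequalities} (SLDIs)~\cite{ZKR22,ZKR23}.
There, each mode of operation has its own time windows, and a schedule prescribes the order of the modes.

Suppose that each mode involves $n$ events and that the schedule repeats a fixed word of $V$ modes.
The admissible cycle times are then the non-negative values of a parameter for which a certain graph with $Vn$ nodes has no circuit of positive weight.
The main result of~\cite{ZKR23} (Theorem~6 there, Theorem~\ref{th:periodic} below) replaces this graph by an explicit one with $n$ nodes.
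Combined with the algorithm of~\cite{ZKR21}, it gives all cycle times in $\OO(Vn^3+n^4)$ operations.
The earlier bound for single-robot processing networks was $\OO(V^4n^4)$~\cite{KLL08}.

We know of two proofs of this reduction.
The one in~\cite{ZKR22} is phrased in terms of multi-precedence graphs and regular languages.
The one in~\cite[Appendix~B]{ZKR23}, which was designed to be more accessible, is algebraic.
It starts from three identities for the Kleene star and a formula for the star of a $2\times2$ block matrix.
Four lemmas, one of them taken from~\cite{ZZR22}, then give the corner blocks of the star of a block tridiagonal matrix.
These are assembled into one block of the star of the full matrix, and the argument ends by sorting the circuits of the graph into $V$ classes.

The purpose of the present article is to show that all these computations can be avoided.
We work with the inequalities themselves, which form a chain from the beginning of one period to the beginning of the next.
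The key observation is that the chain is solvable, with prescribed end points, as soon as two relaxations are: one lacks an inequality at the right end, and the other lacks one at the left end.
A single induction decides the first relaxation and produces half of the matrices in the theorem, already in their final form.
Reading the chain backwards gives the other half.
Every step is an equivalence, so necessity and sufficiency are obtained together.
The only background needed is Proposition~\ref{pr:basic}, whose proof we include.

The theorem and its formulas are due to the authors of~\cite{ZKR22,ZKR23}, and our tools are classical.
Eliminating an unknown by means of a Kleene star (Lemma~\ref{le:elimination}) is Gaussian elimination in a path algebra~\cite{Carre71}.
It also underlies min-plus Schur complements~\cite{ABG04}, directional path consistency~\cite{DMP91}, and band solvers over semirings~\cite{LRSS12}.
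For finite trajectories of P-time event graphs, a recursion of cost linear in the horizon was given by Declerck~\cite{Declerck11}; see also~\cite{ZR25}.
It is equally well known that the solutions of one system of difference constraints are closed under the elementwise minimum~\cite{CV72}.
What we add is the splitting into two different relaxations whose solutions can nevertheless be combined in this way.

Section~\ref{se:preliminaries} collects the background.
Section~\ref{se:SLDIs} states the theorem, together with the reduction for intermittently periodic schedules~\cite[Theorem~8]{ZKR23}, and Section~\ref{se:final} comments on the method.
The two results are proven in Appendices~\ref{ap:periodic} and~\ref{ap:intermittent}.

\subsection*{Notation}
We write $\Rmax=\R\cup\{-\infty\}$, $\Rmin=\R\cup\{+\infty\}$, and $A^\sharp=-A^\top$.
The set $\dint{a,b}$ consists of the integers $k$ with $a\le k\le b$, and is empty if $b<a$.
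A vector is called \emph{real} if all its entries are finite.
By a solution of a system of inequalities we always mean a real one.

\section{Preliminaries}\label{se:preliminaries}

The material of Sections~\ref{su:algebra} and~\ref{su:graphs} is standard and can be found in~\cite{BCOQ92}.

\subsection{Max-plus algebra}\label{su:algebra}

For matrices over $\Rmax$ of suitable sizes and for $\lambda\in\R$, let
\[
(A\oplus B)_{ij}=\max(A_{ij},B_{ij}),\qquad
(AB)_{ij}=\max_k\,(A_{ik}+B_{kj}),\qquad
(\lambda A)_{ij}=\lambda+A_{ij}.
\]
The symbol $\lambda^{-1}$ stands for $-\lambda$.
Inequalities and minima of vectors are taken elementwise.
The product is associative, monotone, and distributive over $\oplus$, and $a\oplus b\le c$ holds exactly when $a\le c$ and $b\le c$.
The matrix $\EE$ has all entries equal to $-\infty$, and the identity $E_\otimes$ has $0$ on the diagonal and $-\infty$ elsewhere.
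The \emph{Kleene star} of a square matrix is $A^*=E_\otimes\oplus A\oplus A^2\oplus\cdots$.
In particular, $\EE^*=E_\otimes$.

\subsection{Precedence graphs}\label{su:graphs}

The \emph{precedence graph} $\graph(A)$ of $A\in\Rmax^{n\times n}$ has nodes $1,\dots,n$ and, for each finite entry $A_{ij}$, an arc of that weight from $j$ to $i$.
Thus $(A^r)_{ij}$ is the largest weight of a path with $r$ arcs from $j$ to $i$.
We write $\graph(A)\in\Gamma$ if no circuit has positive weight.
The following facts go back to Gallai~\cite{Gallai58}.

\begin{proposition}\label{pr:basic}
Let $A\in\Rmax^{n\times n}$.
\begin{enumerate}
\item[(a)] If $Ax\le x$ for some $x\in\R^n$, then $\graph(A)\in\Gamma$ and $A^*x=x$.
\item[(b)] If $\graph(A)\in\Gamma$, then $A^*\in\Rmax^{n\times n}$ and, for every $y\in\R^n$, the vector $x=A^*y$ is real and satisfies $y\le x$ and $Ax\le x$.
\end{enumerate}
In particular, $Ax\le x$ is solvable if and only if $\graph(A)\in\Gamma$.
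\end{proposition}

\begin{proof}
(a) By monotonicity, $A^rx\le x$ for all $r$. Hence $(A^r)_{ii}\le0$ and $A^*x=x$.
(b) Removing a circuit from a path does not lower its weight, so $A^*=E_\otimes\oplus\dots\oplus A^{n-1}$.
The rest follows from $E_\otimes\le A^*$ and $AA^*\le A^*$.
\end{proof}

The Floyd--Warshall algorithm tests whether $\graph(A)\in\Gamma$ and, if so, returns $A^*$, in $\OO(n^3)$ operations.

\subsection{The non-positive circuit weight problem}\label{su:NCP}

For a matrix $A$ that depends on real parameters, the \emph{non-positive circuit weight problem} (NCP) asks for the set $\NCP(A)$ of parameter values at which $\graph(A)\in\Gamma$.
As in~\cite{ZKR23}, we speak of a \emph{PIC-NCP} if $A=\lambda P\oplus\lambda^{-1}I\oplus C$, where $P,I,C\in\Rmax^{n\times n}$ are arbitrary (the letters stand for proportional, inverse, and constant).
We speak of a \emph{multivariable PIC-NCP} (MPIC-NCP) if $A$ is the $\oplus$-sum of such matrices, one for each of the parameters $\lambda_1,\dots,\lambda_q$.

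The solution set of a PIC-NCP is a possibly empty interval, computable in $\OO(n^4)$ operations~\cite{ZKR21}.
We need this fact only to quote the overall running time, and not in the proofs.

\section{Switched max-plus linear-dual inequalities}\label{se:SLDIs}

After recalling the model, we state the reductions for periodic schedules (Section~\ref{su:periodic}) and for intermittently periodic ones (Section~\ref{su:intermittent}).

\subsection{Mathematical description}

SLDIs assign to each \emph{mode} $\mathsf z$ of a finite alphabet four matrices $A^0_{\mathsf z},A^1_{\mathsf z}\in\Rmax^{n\times n}$ and $B^0_{\mathsf z},B^1_{\mathsf z}\in\Rmin^{n\times n}$.
A \emph{schedule} is a finite or infinite sequence of modes $w=w_1w_2\cdots$.
A trajectory $x(1),x(2),\ldots\in\R^n$ of the same length is \emph{consistent} for $w$ if
\[
(A^\mu_{w_k})_{ij}\le x_i(k+\mu)-x_j(k)\le(B^\mu_{w_k})_{ij}
\]
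for all $i,j\in\dint{1,n}$, $\mu\in\{0,1\}$, and all $k$ for which $x(k+\mu)$ is defined.
Put $P_k=(B^1_{w_k})^\sharp$, $I_k=A^1_{w_k}$, and $C_k=A^0_{w_k}\oplus(B^0_{w_k})^\sharp$.
These matrices belong to $\Rmax^{n\times n}$, and the constraints become
\[
C_kx(k)\le x(k),\qquad I_kx(k)\le x(k+1),\qquad P_kx(k+1)\le x(k).
\]

\subsection{Analysis of periodic schedules}\label{su:periodic}

Let $w=vvv\cdots$, where the word $v$ has length $V$.
A number $\lambda\ge0$ is a \emph{cycle time} if some consistent trajectory satisfies $x(k+V)=\lambda x(k)$ for all $k$.
Such trajectories correspond to the solutions of
\begin{equation}\label{eq:ring}
\begin{gathered}
\forall h\in\dint{1,V},\qquad C_hx(h)\le x(h),\quad I_hx(h)\le x(h+1),\quad P_hx(h+1)\le x(h),\\
x(V+1)=\lambda x(1).
\end{gathered}
\end{equation}
Stacking $x(1),\dots,x(V)$ into a vector $\tilde x$ turns~\eqref{eq:ring} into $A_v(\lambda)\tilde x\le\tilde x$, with
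\[
A_v(\lambda)=
\begin{bmatrix}
C_1&P_1&&\lambda^{-1}I_V\\
I_1&C_2&\ddots&\\
&\ddots&\ddots&P_{V-1}\\
\lambda P_V&&I_{V-1}&C_V
\end{bmatrix}\in\Rmax^{Vn\times Vn}.
\]
Blocks not shown are $\EE$. For $V\le2$, blocks that fall in the same position are added with $\oplus$.
By Proposition~\ref{pr:basic}, the cycle times are the non-negative elements of $\NCP(A_v)$.

To state the reduction, set $C_{V+1}=C_1$ and $\CC^P_V=\CC^I_1=\EE$, and define
\begin{align*}
\PP_h&=C_h^*P_hC_{h+1}^*,\qquad \II_h=C_{h+1}^*I_hC_h^*, && h\in\dint{1,V},\\
\CC^P_h&=\PP_h(\CC^P_{h+1})^*\II_h, && h=V-1,\dots,1,\\
\CC^I_h&=\II_h(\CC^I_{h-1})^*\PP_h, && h=2,\dots,V,\\
\MM^P&=\PP_1(\CC^P_2)^*\PP_2\cdots(\CC^P_V)^*\PP_V,\\
\MM^I&=\II_V(\CC^I_{V-1})^*\II_{V-1}\cdots(\CC^I_1)^*\II_1,\\
\MM^C&=\CC^P_1\oplus\CC^I_V.
\end{align*}
Since $\EE^*=E_\otimes$, these are the matrices of~\cite{ZKR23}.
For $V=1$ they read $\MM^P=\PP_1$, $\MM^I=\II_1$, and $\MM^C=\EE$.

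\begin{theorem}[{\cite[Theorem~6]{ZKR23}}]\label{th:periodic}
Let $V\ge1$, $\lambda\in\R$, and $P_h,I_h,C_h\in\Rmax^{n\times n}$ for $h\in\dint{1,V}$.
Then $\graph(A_v(\lambda))\in\Gamma$ if and only if
\begin{enumerate}
\item\label{it:1} $\graph(C_h)\in\Gamma$ for all $h\in\dint{1,V}$,
\item\label{it:2} $\graph(\CC^P_h)\in\Gamma$ and $\graph(\CC^I_{h+1})\in\Gamma$ for all $h\in\dint{1,V-1}$, and
\item\label{it:3} $\graph(\lambda\MM^P\oplus\lambda^{-1}\MM^I\oplus\MM^C)\in\Gamma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:periodic}.
The conditions are to be tested in the order in which the matrices are defined, stopping at the first failure.
In this way a star is only applied to a matrix that has passed its test, and no entry $+\infty$ occurs.
Altogether there are $\OO(V)$ products, tests, and stars of $n\times n$ matrices.
What remains in item~\ref{it:3} is a PIC-NCP with $n$ nodes, so $\NCP(A_v)$ is obtained in $\OO(Vn^3+n^4)$ operations.

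\begin{example}
We illustrate the formulas on the schedule $\mathsf{abab}\cdots$ of~\cite[Section~4.3]{ZKR23}, for which $n=V=2$.
The only finite entry of $C_1=C_2$ is a $0$ in position $(2,1)$.
The matrices $I_1,I_2,P_1,P_2$ have diagonals $(2,1)$, $(1,2)$, $(-2,-1)$, $(-1,-2)$, and $-\infty$ elsewhere.
One finds
\[
\CC^P_1=\CC^I_2=\begin{bmatrix}0&-\infty\\1&0\end{bmatrix},\qquad
\MM^P=\begin{bmatrix}-3&-\infty\\-2&-3\end{bmatrix},\qquad
\MM^I=\begin{bmatrix}3&-\infty\\4&3\end{bmatrix}.
\]
All matrices are triangular, so only loops have to be inspected.
Items~\ref{it:1} and~\ref{it:2} hold.
In item~\ref{it:3}, the term $\lambda\MM^P$ requires $\lambda\le3$ and the term $\lambda^{-1}\MM^I$ requires $\lambda\ge3$.
Hence the only cycle time is $3$.
In our proof, each of these two bounds comes from its own relaxation of the constraints.
\end{example}

\subsection{Analysis of intermittently periodic schedules}\label{su:intermittent}

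Consider now a schedule with a fixed factorization $u_0v_1^{m_1}u_1\cdots v_q^{m_q}u_q$, where $q\ge1$, the words $v_h$ are non-empty, and the words $u_h$ may be empty.
Let $L$ be the length of the word $u_0v_1u_1\cdots v_qu_q$, in which each $v_h$ is written once.
In this subsection, $P_k,I_k,C_k$ are the matrices of the $k$th mode of that word, and $s_h$ and $e_h$ are the positions at which $v_h$ starts and ends.
Thus $1\le s_1\le e_1<s_2\le\dots<s_q\le e_q\le L$.

In~\cite[Proposition~7 and Appendix~C]{ZKR23}, the search for trajectories that have period $\lambda_h$ during the repetitions of $v_h$ is expressed by the system
\begin{equation}\label{eq:intermittent}
\begin{aligned}
&\forall k\in\dint{1,L},&&C_k\xi(k)\le\xi(k),\\
&\forall k\in\dint{1,L-1},&&I_k\xi(k)\le\xi(k+1),\quad P_k\xi(k+1)\le\xi(k),\\
&\forall h\in\dint{1,q},&&I_{e_h}\xi(e_h)\le\lambda_h\xi(s_h),\quad P_{e_h}\bigl(\lambda_h\xi(s_h)\bigr)\le\xi(e_h).
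\end{aligned}
\end{equation}
After stacking the unknowns, it reads $A(\lambda_1,\dots,\lambda_q)\tilde\xi\le\tilde\xi$, and so defines an MPIC-NCP with $Ln$ nodes.

\begin{theorem}[{\cite[Theorem~8]{ZKR23}}]\label{th:intermittent}
From the MPIC-NCP defined by~\eqref{eq:intermittent}, one can construct in $\OO(Ln^3)$ operations an MPIC-NCP with $qn$ nodes and the same solution set.
\end{theorem}

Matrices are understood to be stored as lists of their $n\times n$ blocks other than $\EE$.
The argument in~\cite[Appendix~D]{ZKR23} is written out for one schedule with $q=2$, with indications for the general case.
Appendix~\ref{ap:intermittent} below treats the general case directly.

\section{Final remarks}\label{se:final}

The formulas of Theorem~\ref{th:periodic} mix two recursions that run in opposite directions, and this explains why the splitting helps.
If all unknowns are eliminated from right to left in the full system, the matrices $\CC^P_h$ and $\MM^P$ appear at once.
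However, the remaining constraints also come out in terms of the $\CC^P_h$, and further work is needed to express them through $\CC^I_h$ and $\MM^I$.
Deleting one inequality prevents these constraints from being generated, and the mirror-image relaxation supplies them in the desired form.

The argument imposes no irreducibility or finiteness assumption on the entries in $\Rmax$, and it is constructive (Remark~\ref{re:trajectory}).
It leaves the complexity bounds of~\cite{ZKR23} for the cycle times unchanged.

\appendix

\section{Proof of Theorem~\ref{th:periodic}}\label{ap:periodic}

We begin with the rule for eliminating one unknown vector.

\begin{lemma}\label{le:elimination}
Let $D\in\Rmax^{n\times n}$, $Q\in\Rmax^{m\times n}$, $a\in\Rmax^n$, and $b\in\R^m$.
There exists $z\in\R^n$ with
\[
a\oplus Dz\le z,\qquad Qz\le b
\]
if and only if $\graph(D)\in\Gamma$ and $QD^*a\le b$.
\end{lemma}

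\begin{proof}
If $z$ exists, Proposition~\ref{pr:basic}(a) gives $\graph(D)\in\Gamma$ and $QD^*a\le QD^*z=Qz\le b$.
Conversely, since $b$ is real, $QD^*y\le b$ holds for any $y\in\R^n$ with sufficiently negative entries.
By Proposition~\ref{pr:basic}(b), $z=D^*(a\oplus y)$ is then a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:periodic}]
By Proposition~\ref{pr:basic}, $\graph(A_v(\lambda))\in\Gamma$ if and only if~\eqref{eq:ring} is solvable, and solvability of~\eqref{eq:ring} implies item~\ref{it:1}.
We may therefore assume item~\ref{it:1}.

\medskip\noindent\emph{Step 1: absorbing the matrices $C_h$.}
System~\eqref{eq:ring} is solvable if and only if the chain
\begin{equation}\label{eq:chain}
\forall h\in\dint{1,V},\qquad \II_hx(h)\le x(h+1),\quad \PP_hx(h+1)\le x(h)
\end{equation}
has a solution with $x(V+1)=\lambda x(1)$.
Indeed, a solution of~\eqref{eq:ring} satisfies $C_h^*x(h)=x(h)$ for $h\in\dint{1,V+1}$, so
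\[
\II_hx(h)=C_{h+1}^*I_hx(h)\le C_{h+1}^*x(h+1)=x(h+1).
\]
Conversely, let $x$ solve~\eqref{eq:chain} with $x(V+1)=\lambda x(1)$.
The real vectors $x'(h)=C_h^*x(h)$ satisfy $C_hx'(h)\le x'(h)$, $x'(V+1)=\lambda x'(1)$, and
\[
I_hx'(h)\le\II_hx(h)\le x(h+1)\le x'(h+1).
\]
In both directions, the inequalities with $P_h$ and $\PP_h$ are checked in the same way.

\medskip\noindent\emph{Step 2: splitting the chain.}
Fix the end points $x(1),x(V+1)\in\R^n$, and consider two relaxations in the unknowns $x(2),\dots,x(V)$:
\begin{align*}
S^P&:\ \text{system~\eqref{eq:chain} without the inequality } \II_Vx(V)\le x(V+1),\\
S^I&:\ \text{system~\eqref{eq:chain} without the inequality } \PP_1x(2)\le x(1).
\end{align*}
We claim that~\eqref{eq:chain} is solvable with these end points if and only if both $S^P$ and $S^I$ are.
One direction is trivial.
For the other, let $x^P$ and $x^I$ be solutions of the two relaxations, extended by the common end points, and put
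\[
x(h)=\min\bigl(x^P(h),x^I(h)\bigr).
\]
An inequality $Yx(j)\le x(k)$ that belongs to both relaxations holds, because
\[
Yx(j)\le\min\bigl(Yx^P(j),Yx^I(j)\bigr)\le\min\bigl(x^P(k),x^I(k)\bigr)=x(k).
\]
Each of the two deleted inequalities is present in the other relaxation and has an end point as its right-hand side.
Hence these hold too:
\[
\II_Vx(V)\le\II_Vx^I(V)\le x(V+1),\qquad \PP_1x(2)\le\PP_1x^P(2)\le x(1).
\]

\medskip\noindent\emph{Step 3: solving the relaxations.}
Let $N_V=\PP_V$ and $N_{h-1}=\PP_{h-1}(\CC^P_h)^*N_h$, so that $N_1=\MM^P$.
For $h\in\dint{1,V}$, let $S_h$ be the system in $x(2),\dots,x(h)$ formed by the first $h-1$ pairs of inequalities in~\eqref{eq:chain} and by
\begin{equation}\label{eq:invariant}
N_hx(V+1)\oplus\CC^P_hx(h)\le x(h).
\end{equation}
Since $\CC^P_V=\EE$, we have $S_V=S^P$.
For $h\ge2$, the inequalities of $S_h$ that contain $x(h)$ amount to
\[
\bigl(N_hx(V+1)\oplus\II_{h-1}x(h-1)\bigr)\oplus\CC^P_hx(h)\le x(h),\qquad \PP_{h-1}x(h)\le x(h-1).
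\]
By Lemma~\ref{le:elimination}, they can be solved for $x(h)$ if and only if $\graph(\CC^P_h)\in\Gamma$ and
\[
\PP_{h-1}(\CC^P_h)^*\bigl(N_hx(V+1)\oplus\II_{h-1}x(h-1)\bigr)\le x(h-1).
\]
This is~\eqref{eq:invariant} with $h-1$ in place of $h$.
So $S_h$ is solvable if and only if $\graph(\CC^P_h)\in\Gamma$ and $S_{h-1}$ is solvable.
Descending to $S_1$, which has no unknowns, we find that $S^P$ is solvable if and only if
\begin{equation}\label{eq:P}
\graph(\CC^P_h)\in\Gamma\ \text{ for all } h\in\dint{2,V},\qquad \MM^Px(V+1)\oplus\CC^P_1x(1)\le x(1).
\end{equation}

Now read the chain backwards: exchange $x(h)$ with $x(V+2-h)$, and $\PP_h$ with $\II_{V+1-h}$.
This leaves~\eqref{eq:chain} unchanged and turns $S^P$ into $S^I$, $\CC^P_h$ into $\CC^I_{V+1-h}$, and $\MM^P$ into $\MM^I$.
Thus $S^I$ is solvable if and only if
\begin{equation}\label{eq:I}
\graph(\CC^I_h)\in\Gamma\ \text{ for all } h\in\dint{1,V-1},\qquad \MM^Ix(1)\oplus\CC^I_Vx(V+1)\le x(V+1).
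\end{equation}

\medskip\noindent\emph{Conclusion.}
For $x(V+1)=\lambda x(1)$, the two inequalities in~\eqref{eq:P} and~\eqref{eq:I} together say that
\[
(\lambda\MM^P\oplus\lambda^{-1}\MM^I\oplus\MM^C)\,x(1)\le x(1).
\]
By Proposition~\ref{pr:basic}, such an $x(1)$ exists if and only if item~\ref{it:3} holds.
Therefore~\eqref{eq:ring} is solvable if and only if item~\ref{it:3} and the graph conditions in~\eqref{eq:P} and~\eqref{eq:I} hold.
Those conditions differ from item~\ref{it:2} only by the tests on $\CC^P_V=\CC^I_1=\EE$, which always succeed, and the tests on $\CC^P_1$ and $\CC^I_V$, which follow from item~\ref{it:3} because $\CC^P_1,\CC^I_V\le\MM^C$.
\end{proof}

\begin{remark}\label{re:trajectory}
Suppose that the stars, the matrices $N_h$, and their mirror images have been stored.
For any $\lambda\in\NCP(A_v)$, the proof then yields a solution of~\eqref{eq:ring} in $\OO(n^3+Vn^2)$ further operations.
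First, $x(1)$ is obtained from Proposition~\ref{pr:basic}(b).
The formula $z=D^*(a\oplus y)$ gives successively $x^P(2),\dots,x^P(V)$ and $x^I(V),\dots,x^I(2)$.
Taking $y$ with equal entries, each vector costs a bounded number of matrix-vector products.
The required solution is $C_h^*\min(x^P(h),x^I(h))$, $h\in\dint{1,V+1}$.
\end{remark}

\section{Proof of Theorem~\ref{th:intermittent}}\label{ap:intermittent}

In~\eqref{eq:intermittent}, replace each product $\lambda_h\xi(s_h)$ by a new unknown $\eta(h)\in\R^n$.
The resulting system has no parameters and consists of $\OO(L)$ inequalities of the form $Yz\le z'$, where $z$ and $z'$ are unknown vectors.
Inequalities with the same ordered pair $(z,z')$ are always merged by $\oplus$.
Call two distinct unknowns \emph{neighbors} if they occur in a common inequality.

Let $z$ be an unknown with neighbors $z_1,\dots,z_d$.
Using $\EE$ for absent coefficients, the inequalities that contain $z$ are $Dz\le z$, $Y_jz_j\le z$, and $Q_iz\le z_i$, with $i,j\in\dint{1,d}$.
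Apply Lemma~\ref{le:elimination} with $a=\bigoplus_jY_jz_j$, and with $Q$ and $b$ obtained by stacking the $Q_i$ and the $z_i$.
It shows that, whatever the values of the other unknowns, a suitable $z$ exists if and only if $\graph(D)\in\Gamma$ and
\[
\forall i,j\in\dint{1,d},\qquad Q_iD^*Y_jz_j\le z_i.
\]
This eliminates $z$, and only neighbors of $z$ can become neighbors of each other.
If $d\le3$, the step costs $\OO(n^3)$ operations and creates at most nine inequalities.

We eliminate all $\xi(k)$ with $k\notin\{s_1,\dots,s_q\}$, in decreasing order of $k$.
Put $s_0=0$ and $s_{q+1}=L+1$, and let $s_h<k<s_{h+1}$.
When $\xi(k)$ is eliminated, its neighbors are among
\begin{equation}\label{eq:neighbors}
\xi(k-1),\qquad\eta(h),\qquad\xi(s_{h+1}),
\end{equation}
where the non-existent vectors $\xi(0)$, $\eta(0)$, and $\xi(L+1)$ are omitted.
This follows by descending induction on $k$.
Initially, the neighbors of $\xi(k)$ are among $\xi(k-1)$, $\xi(k+1)$, and $\eta(h)$.
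By the induction hypothesis, the only earlier elimination that can affect $\xi(k)$ is that of $\xi(k+1)$.
Either $k+1=s_{h+1}$, or $\xi(k+1)$ has been eliminated and has passed on at most the neighbors $\eta(h)$ and $\xi(s_{h+1})$.
This proves the claim, so the whole elimination costs $\OO(Ln^3)$ operations.

If some test $\graph(D)\in\Gamma$ fails, then~\eqref{eq:intermittent} is unsolvable for all parameter values.
In that case we return a constant $qn\times qn$ matrix whose only finite entry is a positive one on the diagonal.

Otherwise, we are left with $\OO(L)$ inequalities in the vectors $\xi(s_h)$ and $\eta(h)$.
Two different vectors $\eta(h)$ are not neighbors initially, and by~\eqref{eq:neighbors} they never become neighbors.
Substituting back $\eta(h)=\lambda_h\xi(s_h)$ therefore brings each inequality to one of the forms
\[
Y\xi(s_j)\le\xi(s_i),\qquad \lambda_jY\xi(s_j)\le\xi(s_i),\qquad \lambda_i^{-1}Y\xi(s_j)\le\xi(s_i),
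\]
since the parameter cancels in an inequality $Y\eta(h)\le\eta(h)$.
These inequalities define an MPIC-NCP with $qn$ nodes.
For every $(\lambda_1,\dots,\lambda_q)\in\R^q$, they are solvable if and only if~\eqref{eq:intermittent} is.
By Proposition~\ref{pr:basic}, the two problems have the same solution set.\qed

\end{document}
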